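# Sharp Covariate Discretization Thresholds for Smoothing Spline ANOVA Models in Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding each covariate to a grid is a standard way of fitting and tuning spline models in large samples. We determine how many levels the grid needs. We consider tensor product cubic spline ANOVA models of fixed dimension, with a regression function in the model space, sub-Gaussian errors, and a design density bounded above and below. A discretization is called lossless if the fit tuned by generalized cross-validation on the rounded data is asymptotically as accurate as the best-tuned fit on the original data, up to a nearly parametric remainder. With $n^a$ levels per covariate, ordinary rounding is lossless for $a>1/2$, binning with random cut points for $a>1/3$, and stochastic rounding for $a>3/10$. Among local rules that round the covariates separately and are chosen independently of the sample, these exponents cannot be lowered for deterministic, monotone and general rules respectively. For Lipschitz design densities the sharp exponent of ordinary rounding is $1/4$. A fixed number of corrections to the responses attains the exponent $1/4$ without any smoothness of the density.

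*Keywords:* Binning; Generalized cross-validation; Oracle inequality; Smoothing parameters selection; Smoothing spline ANOVA model; Stochastic rounding.

## 1 Introduction

We study the regression model
$$
y_i=\eta(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$
with covariates $x_i=(x_{i\langle1\rangle},\dots,x_{i\langle d\rangle})\in[0,1]^d$ and errors of unknown variance $\sigma^2>0$. A smoothing spline ANOVA model represents $\eta$ by a constant, main effects and selected interactions (Gu, 2013). The estimate minimises
$$
\frac1n\sum_{i=1}^n\{y_i-f(x_i)\}^2+\sum_{\delta=1}^S\lambda_\delta P_\delta(f), \tag{1.2}
$$
where each roughness penalty $P_\delta$ has its own smoothing parameter.

The parameters are usually selected by generalized cross-validation (Craven and Wahba, 1979; Gu and Wahba, 1991), whose optimality theory goes back to Li (1986). The repeated fits make this expensive. Kim and Gu (2004) reduced the number of basis functions. Sun, Zhong and Ma (2020) reduced the number of observations, by tuning on a subsample and extrapolating along an assumed power law.

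A third approach keeps every observation and reduces the number of distinct covariate values. Helwig and Ma (2016) proposed rounding for smoothing spline ANOVA models. Wood et al. (2017) and Li and Wood (2020) built large-scale algorithms for generalized additive models on the separate discretization of each covariate. Sun, Zhong and Ma (2020) found this to be the fastest method in their largest example, and pointed out that it had no rigorous theory. The informal justification is that $M$ levels perturb the regression function by $O(1/M)$, so that about $n^{1/2}$ levels should be safe. Fang et al. (2026) use a first-order bound of the same kind for binned boosting.

Sharper calculations are classical when the design density is smooth. The rounding error is then nearly of the type studied by Berkson (1950), and its effect is of second order. See Dempster and Rubin (1983) for linear regression, and Fan and Marron (1994) and Hall and Wand (1996) for binned kernel estimators. Stochastic rounding is well established in numerical analysis (Croci et al., 2022), and Zhang et al. (2017) observed that it leaves a bias in least squares problems. These results do not treat penalized ANOVA fits with data-driven smoothing parameters. Nor do they say what happens under the usual design condition for such fits, a density that is only bounded above and below (Lin, 2000).

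In this article we answer these questions for tensor product cubic splines, with $d$ fixed, $\eta$ in the model space and sub-Gaussian errors. We compare the fit that is computed and tuned on rounded data with the best-tuned fit on the original data. With $M=n^a$ levels, the first matches the second, up to a factor $1+o(1)$ and a nearly parametric remainder, once $a$ exceeds the following value.

| Rule | Design density | Exponent |
|---|---|---|
| Ordinary rounding | bounded above and below | $1/2$ |
| Binning with random cut points | bounded above and below | $1/3$ |
| Stochastic rounding | bounded above and below | $3/10$ |
| Ordinary rounding | also Hölder of order $\alpha\le1$ | $1/(2+2\alpha)$ |

Each exponent is sharp. The first three lower bounds cover all deterministic, all monotone and all randomized rules, respectively, that are chosen independently of the sample and move each covariate separately by $O(1/M)$. They hold for every choice of smoothing parameters in the search range. Thus the square-root rule is correct for deterministic rounding in the worst case, while randomization gives a polynomial saving with no change to the fitting procedure. We also give a correction of the responses that removes the dependence on the smoothness of the design. No power law for the optimal smoothing parameters is assumed.

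## 2 Smoothing Spline ANOVA Models

### 2.1 Roughness penalties

Let $k_1(t)=t-1/2$. The Sobolev space of order two on $[0,1]$ is the direct sum of the constants, the span of $k_1$, and
$$
\mathcal H_1=\Big\{f:\ \int f=\int f'=0,\ f''\in L_2\Big\}.
$$
The squared norms on the three summands are $(\int f)^2$, $(\int f')^2$ and $\int(f'')^2$. Let $W$ be the $d$-fold tensor product of this Sobolev space, with the equivalent norm
$$
\|f\|_W^2=\sum_{\beta\in\{0,1,2\}^d}\int(\partial^\beta f)^2 .
$$

The model space $\mathcal H\subset W$ contains the constant, all main effects, and any chosen set of interactions. It decomposes as $\mathcal N\oplus\bigoplus_{\delta=1}^S\mathcal H_\delta$. Here the $\mathcal H_\delta$ are the tensor products having at least one factor $\mathcal H_1$, and $\mathcal N$ is the null space. We write $P_\delta(f,g)$ for the inner product of the components of $f$ and $g$ in $\mathcal H_\delta$. We put $P_\delta(f)=P_\delta(f,f)$ and $P_\lambda=\sum_\delta\lambda_\delta P_\delta$.

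### 2.2 Estimation

For a design $Z=(z_1,\dots,z_n)$, let $f(Z)$ be the vector of values $f(z_i)$. For vectors, put $\langle v,w\rangle_n=v^\top w/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. The *fit to $v$ at $Z$* is the minimiser over $\mathcal H$ of
$$
\|v-f(Z)\|_n^2+P_\lambda(f).
$$
Its vector of values is $A(\lambda)v$, where $A(\lambda)$ is symmetric with eigenvalues in $[0,1]$.

Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)^\top$. Let $\hat\eta_\lambda$ be the fit to $Y$ at $X$. Errors are measured by
$$
V(f,g)=\int fg\,p,\qquad \|f\|^2=V(f,f),
$$
where $p$ is the design density.

### 2.3 Generalized cross-validation

For data $v$ the score is
$$
G(\lambda)=\frac{\|\{I-A(\lambda)\}v\|_n^2}{\{1-n^{-1}\operatorname{tr}A(\lambda)\}^2}.
$$
It is minimised jointly in all $S$ parameters over
$$
\Lambda=[K^{-4},1]^S,\qquad K=n^{1/5}(\log n)^d .
$$
At the lower end of this range the variance is already at least of order $K/n$, which exceeds the optimal squared-error rate in Lin (2000). Our benchmark is the error of the best-tuned fit to the original data,
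$$
E_n=\min_{\lambda\in\Lambda}\|\hat\eta_\lambda-\eta\|. \tag{2.1}
$$

## 3 Covariate Discretization

### 3.1 Discretization rules

A *discretization* is a design $\tilde X=(\tilde x_1,\dots,\tilde x_n)$ in $[0,1]^d$ with three properties. Each coordinate takes at most $M+1$ values. The pair $(X,\tilde X)$ is independent of the errors. Finally, for a fixed constant $C_1$,
$$
|\tilde x_{i\langle j\rangle}-x_{i\langle j\rangle}|\le C_1/M. \tag{3.1}
$$

We use three examples. Each divides every axis into $M$ equal intervals.

- *Ordinary rounding* replaces a value by the midpoint of its interval.
- *Random-cut binning* draws one uniform cut point in each interval of each axis, independently. Values below the cut move to the left endpoint, and the others move to the right endpoint.
- *Stochastic rounding* moves each entry independently to one of the two endpoints, with probabilities that preserve its mean.

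The lower bounds apply to larger classes. A *marginal rule* first draws a random element $U$, independent of the sample, which fixes at most $M+1$ levels on each axis. Given $U$, it rounds the entries independently to these levels, subject to (3.1), with a law that depends only on $j$ and $x_{i\langle j\rangle}$. The rule is *monotone* if, given $U$, each rounded value is a nondecreasing function of the original value. It is *deterministic* if each rounded value is a nonrandom function of the original value. A rule may depend on $n$ and $M$.

### 3.2 The algorithm

**Algorithm 1.** Fitting and tuning with discretized covariates.

1. Discretize $X$ to $\tilde X$.
2. Let $\tilde\eta_\lambda$ be the fit to $Y$ at $\tilde X$. Let $\tilde\eta^{(0)}$ be this fit at a minimiser of its generalized cross-validation score.
3. Optionally, for $j=1,\dots,J$, obtain $\tilde\eta^{(j)}$ by repeating Step 2 with the responses
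$$
y_i-\tilde\eta^{(j-1)}(x_i)+\tilde\eta^{(j-1)}(\tilde x_i).
$$

The output is a function on $[0,1]^d$, and predictions are made at unrounded arguments. Step 3 is an instance of defect correction (Stetter, 1978). It returns to the original covariates only to evaluate the current fit.

In an additive model, Step 2 uses the data only through the pairwise tables of counts, the sums of responses at each level, and $\sum y_i^2$. After one pass through the data, an evaluation of the score takes $O(M^3)$ operations. This is $o(n)$ when $a<1/3$, whereas it is of order $n^{3/2}$ under the square-root rule.

## 4 Theoretical Analysis

Throughout, $M=\lceil n^a\rceil$ for a fixed $a>1/5$. The proofs are in the supplementary material below.

**Assumption 1.** The $x_i$ are independent with density $p$, where $C_0^{-1}\le p\le C_0$. The $\epsilon_i$ are independent and identically distributed, centred, sub-Gaussian and independent of $X$. The function $\eta$ belongs to $\mathcal H$, and $\|\eta\|_W\le B$.

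The symbol $\ell$ denotes a factor $C(\log n)^C$, and $c$ denotes a positive constant. Both may change between occurrences. They depend only on the model, the error law, and the fixed constants and exponents in the statement concerned. The bounds are therefore uniform over $p$ and $\eta$, and they hold for all sufficiently large $n$.

We seek inequalities of the form
$$
\|\tilde\eta-\eta\|\le(1+n^{-c})E_n+\ell\,r_n\qquad\text{with probability }1-O(n^{-1}). \tag{4.1}
$$
A procedure is *lossless* if (4.1) holds with $r_n=n^{-1/2}$.

**Theorem 1.** *Under Assumption 1, the estimator $\tilde\eta^{(0)}$ satisfies (4.1) in each of the following cases.*

*(a) Any discretization, with $r_n=M^{-1}+n^{-1/2}$.*

*(b) Random-cut binning with $a>1/3$, and $r_n=n^{-1/2}$.*

*(c) Stochastic rounding with $a>3/10$, and $r_n=n^{-1/2}$.*

*(d) Ordinary rounding when $p$ is Hölder of order $\alpha\in(0,1]$ with a fixed constant. Here $r_n=M^{-1-\alpha}+n^{-2b}$, for any $b\in(1/5,a)$ with $b\le1/4$.*

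Theorem 1 gives the four sufficient conditions in Section 1. To see where they come from, note that the rounding error matters only through its correlation with functions that the smoother can fit. A smoother with about $k$ degrees of freedom has stochastic error about $(k/n)^{1/2}$.

A deterministic rounding error can be aligned with the density, and then contributes $1/M$. Random cuts average over $M$ independent intervals, and contribute $(k/M^3)^{1/2}$. Stochastic rounding averages over $n$ observations, but leaves an errors-in-variables bias $k/M^2$. Since $k$ can be as large as $n^{1/5}$, this bias requires $a>3/10$.

The next theorem shows that neither another rule of the same class nor other smoothing parameters in $\Lambda$ can avoid these terms.

**Theorem 2.** *Let $d\ge2$. In each case below, for every rule of the stated kind and all large $n$, there are a density $1/2\le p\le3/2$ and a function $\eta\in\mathcal H$, with $\|\eta\|_W$ bounded by an absolute constant, such that*
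$$
\operatorname{pr}\Big\{\min_{\lambda\in\Lambda}\|\tilde\eta_\lambda-\eta\|\ge cM^{-\gamma}\Big\}\ge\frac1{10}.
$$

*(a) Deterministic marginal rules: $1/5<a<1/2$ and $\gamma=1$.*

*(b) Monotone marginal rules: $1/4<a<1/3$ and $\gamma=6/5$.*

*(c) All marginal rules: $1/4<a<3/10$ and $\gamma=4/3$.*

*(d) Ordinary rounding: $1/5<a<1/(2+2\alpha)$ and $\gamma=1+\alpha$, with $p$ Hölder of order $\alpha\in(0,1]$ and a bounded Hölder constant.*

*With probability $1-O(n^{-1})$, the benchmark satisfies $E_n\le\ell n^{-1/2}$ in (a) and (d), and $E_n\le\ell n^{-2/5}$ in (b) and (c). The density has uniform marginals in (a) and (d). It can be given uniform marginals in (b) and (c) if the model contains a two-way interaction.*

In every case the lower bound exceeds $E_n+n^{-1/2}$ by a power of $n$, so none of the four exponents can be lowered. In (b) and (c), and in (a) when $a<2/5$, even the optimal convergence rate is lost. When the marginals are uniform, the bounds also apply to rules that are adapted to the marginal densities, such as population quantile bins.

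Correcting the responses overcomes the obstructions in (a)–(c).

**Theorem 3.** *Suppose Assumption 1 holds, and let $b\in(1/5,a)$ with $b\le1/4$. There is an integer $J$, not depending on $n$, such that for any discretization $\tilde\eta^{(J)}$ satisfies (4.1) with $r_n=n^{-2b}$. In particular, it is lossless for $a>1/4$.*

For a fixed function outside the null space, the benchmark is at least of order $n^{-4/9}$. This gives asymptotic optimality in the usual ratio form.

**Corollary 1.** *Under Assumption 1, let $\eta\notin\mathcal N$ be fixed. Then $\|\tilde\eta^{(0)}-\eta\|\le\{1+o_p(1)\}E_n$ in each of these cases:*

- *any discretization with $a>4/9$;*
- *random-cut binning with $a>1/3$;*
- *stochastic rounding with $a>3/10$;*
- *ordinary rounding with a Lipschitz density and $a>2/9$.*

*The same holds for $\tilde\eta^{(J)}$, for a suitable fixed $J$, under any discretization with $a>2/9$.*

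**Remark 1.** The lower bounds are worst-case statements, and the unfavourable densities and functions may depend on $n$. They do not cover rules that are chosen after inspecting the sample. Our results concern least squares with generalized cross-validation. The low-rank bases, general likelihoods and restricted maximum likelihood used by Wood et al. (2017) are not analysed, and we report no numerical study of the constants.

## Supplementary Material

### S1 Preliminary estimates

We write $\lesssim$ for an inequality up to a constant. "With high probability" means with probability $1-O(n^{-1})$. Fix $b\in(1/5,a)$ with $b\le1/4$, and put
$$
N=n^b,\qquad \rho=\ell N^{-2},\qquad \|f\|_{[k]}^2=\|f\|^2+k^{-4}\|f\|_W^2 .
$$
The ratios $K/N$, $N/M$ and $N/n^{1/2}$ are at most $n^{-c}$, and $n^{-1/2}\le N^{-2}$.

We use two concentration inequalities.

- If a martingale in a Hilbert space starts at zero and has increments bounded by $b_i$, then its norm exceeds $t$ with probability at most $2\exp\{-t^2/(2\sum b_i^2)\}$ (Pinelis, 1994).
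- For a fixed matrix $F$, we have $|\epsilon^\top F\epsilon-\sigma^2\operatorname{tr}F|\lesssim\|F\|_{\rm HS}\,t^{1/2}+\|F\|_{\rm op}\,t$ with probability at least $1-2e^{-t}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Extend functions to a larger torus by the tensor power of a one-dimensional extension operator that is bounded on the Sobolev spaces of orders zero to four. For a nonempty $u\subset\{1,\dots,d\}$, write $\partial_u=\prod_{j\in u}\partial_j$. Let $\Omega_x(f)$ be the average of $\sum_{u\ne\emptyset}(\partial_uf)^2$ over the cube with centre $x$ and side $2C_1/M$.

**Lemma 1.** *For $f\in W$ and $1\le k\le N$,*
$$
\|f\|_\infty\le\ell k^{1/2}\|f\|_{[k]},\qquad
\|\partial_uf\|_\infty\le\ell k^{3/2}\|f\|_{[k]},\qquad
\|\partial_uf\|_\infty\lesssim\|f\|_W . \tag{S1}
$$
*If $z$ lies in the cube around $x$, then*
$$
|f(z)-f(x)|^2\lesssim M^{-2}\Omega_x(f),\qquad
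\int\Omega_x(f)p(x)\,dx\lesssim k^2\|f\|_{[k]}^2 . \tag{S2}
$$
*There are projections $\Pi_k$ on $\mathcal H$, uniformly bounded in $W$, that fix $\mathcal N$, are orthogonal for every $P_\lambda$, and satisfy*
$$
\|f-\Pi_kf\|\lesssim k^{-2}\|f-\Pi_kf\|_W,\qquad
\|\Pi_kf\|_W\lesssim k^2\|\Pi_kf\| . \tag{S3}
$$

*Proof.* Let $f_\omega$ be the Fourier coefficients of the extension, and put $|\omega|=\prod_j(1+|\omega_j|)$. Then
$$
\sum_\omega(1+k^{-4}|\omega|^4)|f_\omega|^2\lesssim\|f\|_{[k]}^2,\qquad
\#\{\omega:|\omega|\le s\}\lesssim s\{\log(2s)\}^{d-1}.
$$
The Cauchy–Schwarz inequality gives (S1). The bound $|\omega|^2\le k^2(1+k^{-4}|\omega|^4)$ gives the second part of (S2).

In one variable, a value differs from the average over an interval by an integral of the derivative against a kernel bounded by one. Applying this identity in every coordinate gives the first part of (S2).

The functions
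$$
e_j(t)=-\sqrt2\,(\pi j)^{-2}\Big\{\sin(\pi jt)-\int_0^1\sin(\pi js)\,ds\Big\},\qquad j\ge1,
$$
form an orthonormal basis of $\mathcal H_1$. Give $e_j$ the weight $j$, and give $1$ and $k_1$ the weight one. Expand $f=\sum c_\nu e_\nu$ in tensor products of these functions, and let $w_\nu$ be the product of the weights. Every $P_\lambda$ is diagonal in this basis.

Let $W_4$ be the tensor product Sobolev space of order four. Then
$$
\|f\|^2\lesssim\sum w_\nu^{-4}c_\nu^2,\qquad
\|f\|_W^2\asymp\sum c_\nu^2,\qquad
\|f\|_{W_4}^2\lesssim\sum w_\nu^4c_\nu^2 .
$$
In one variable these bounds follow from trigonometric orthogonality. They are bounds on operator norms, so they pass to tensor products.

Let $\Pi_k$ keep the terms with $w_\nu\le k$. The first part of (S3) is immediate. For $g=\Pi_kf$, the Fourier expansion gives
$$
\|g\|_W^2\lesssim\|g\|\,\|g\|_{W_4}\lesssim k^2\|g\|\,\|g\|_W,
$$
which is the second part. ∎

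**Lemma 2.** *With high probability, the following hold for $Z\in\{X,\tilde X\}$, all $f,g\in\mathcal H$ and all $1\le k\le N$:*
$$
\|f(\tilde X)-f(X)\|_n\le n^{-c}\|f\|_{[N]}, \tag{S4}
$$
$$
|\langle f(Z),g(Z)\rangle_n-V(f,g)|\le n^{-c}\|f\|_{[N]}\|g\|_{[N]}, \tag{S5}
$$
$$
\|f\|_{[k]}\lesssim\min\{\|f\|,\|f(Z)\|_n\}+k^{-2}\|f-\Pi_kf\|_W . \tag{S6}
$$

*Proof.* By (S1), the nonnegative forms $f(x)^2$ and $\Omega_x(f)$ have traces at most $\ell N$ and $\ell N^3$ relative to $\|\cdot\|_{[N]}^2$. Apply Pinelis's inequality in the Hilbert–Schmidt norm. The sample means of the two forms differ from their expectations by at most $\ell Nn^{-1/2}$ and $\ell N^3n^{-1/2}\le N^2$.

The first bound is (S5) for $X$. The second, together with (S2), gives (S4) with the factor $CN/M$. These two statements imply (S5) for $\tilde X$.

By (S3) and (S5), the norms $\|g\|$, $\|g(Z)\|_n$ and $\|g\|_{[k]}$ are equivalent on the range of $\Pi_k$. For $g=f-\Pi_kf$, all three are at most $Ck^{-2}\|g\|_W$. The triangle inequality gives (S6). ∎

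For a design $Z$ and $\lambda\in\Lambda$, define
$$
k(\lambda)=\max_\delta\lambda_\delta^{-1/4}\in[1,K],\qquad
Q(f,g)=\langle f(Z),g(Z)\rangle_n+P_\lambda(f,g),
$$
and write $Q(f)=Q(f,f)$. The fit $g$ to $v$ is characterized by $Q(g,h)=\langle v,h(Z)\rangle_n$ for all $h\in\mathcal H$. In particular, $Q(g)=\langle v,Av\rangle_n$.

Let $f_\lambda$ be the fit to $\eta(Z)+\epsilon$ at $Z$, and put
$$
u_\lambda=f_\lambda-\eta,\qquad r_\lambda=\epsilon-u_\lambda(Z),\qquad
R(\lambda)=\|(I-A)\eta(Z)\|_n^2+\frac{\sigma^2}{n}\operatorname{tr}A^2 .
$$

**Lemma 3.** *With high probability, the following hold for $Z\in\{X,\tilde X\}$ and all $\lambda\in\Lambda$, where $k=k(\lambda)$ and $R=R(\lambda)$.*

*(a) We have $Q(h)\gtrsim\|h\|_{[k]}^2$ and $k\lesssim\operatorname{tr}A^2\le\operatorname{tr}A\le\ell k$. In particular, $k/n\lesssim R$.*

*(b) We have $\langle\epsilon,A\epsilon\rangle_n\le\ell k/n$, $\ \|u_\lambda(Z)\|_n=R^{1/2}+O(\ell n^{-1/2})$, $\ \langle r_\lambda,Ar_\lambda\rangle_n\le\ell R$, and*
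$$
\|r_\lambda\|_n^2+\frac{2\sigma^2}{n}\operatorname{tr}A-\|\epsilon\|_n^2=R+O\{\ell(R/n)^{1/2}\}.
$$

*(c) Let $g$ be the fit to any vector, with residual $r$. Then $\|g-\Pi_jg\|_W\lesssim k^2\langle r,Ar\rangle_n^{1/2}$ for $k\le j\le N$.*

*(d) We have $\|u_\lambda\|_{[N]}\lesssim\|u_\lambda\|+\rho$ and $\|u_\lambda\|=\{1+O(n^{-c})\}R^{1/2}+O(\rho)$.*

*Proof.* (a) The first claim follows from (S5), since $\|h\|^2+P_\lambda(h)\gtrsim\|h\|_{[k]}^2$. By (S1),
$$
nA_{ii}=\sup_h h(z_i)^2/Q(h)\le\ell k .
$$
For the lower bound, take $\delta$ with $\lambda_\delta=k^{-4}$. The space $\Pi_k\mathcal H_\delta$ has dimension at least $\lfloor k\rfloor$. On it, $Q(h)\lesssim\|h(Z)\|_n^2$ by (S3) and (S5). Hence $A$ has at least $\lfloor k\rfloor$ eigenvalues bounded away from zero.

(b) Condition on the designs. Put $v=(I-A)\eta(Z)$, so that $u_\lambda(Z)=A\epsilon-v$. Apply the Hanson–Wright inequality to $A$ and $A^2$, and the sub-Gaussian tail bound to $\langle v,\epsilon\rangle_n$ and $\langle Av,\epsilon\rangle_n$. For fixed $\lambda$, each centred term is $O\{\ell(R/n)^{1/2}\}$, with failure probability below any prescribed power of $n$. The same argument bounds $\langle\epsilon,A\epsilon\rangle_n$ by $\ell k/n$.

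The derivative $\dot g$ of a fit with respect to $\log\lambda_\delta$ satisfies $Q(\dot g,h)=-\lambda_\delta P_\delta(g,h)$. Thus $Q(\dot g)\le Q(g)$, and $A$ is Lipschitz in $\log\lambda$ in operator norm. A grid of mesh $n^{-2}$ in $\log\lambda$ therefore makes the bounds uniform. Expanding the squares gives the two expansions. Finally,
$$
\langle r_\lambda,Ar_\lambda\rangle_n\le2\langle\epsilon,A\epsilon\rangle_n+2\|u_\lambda(Z)\|_n^2 .
$$

(c) Put $h=g-\Pi_jg$. Then $\|h(Z)\|_n^2\lesssim k^{-4}\|h\|_W^2\lesssim P_\lambda(h)$, so $Q(h)\lesssim P_\lambda(h)$. The normal equation gives
$$
P_\lambda(h)=P_\lambda(g,h)=\langle r,h(Z)\rangle_n\le\langle r,Ar\rangle_n^{1/2}Q(h)^{1/2}.
$$
Hence $k^{-4}\|h\|_W^2\lesssim\langle r,Ar\rangle_n$.

(d) By (S6), (c) and the last display in the proof of (b),
$$
\|u_\lambda\|_{[N]}\lesssim\|u_\lambda(Z)\|_n+N^{-2}\big[1+K^2\{\|u_\lambda(Z)\|_n+\ell(K/n)^{1/2}\}\big]
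\lesssim\|u_\lambda(Z)\|_n+\rho .
$$
Here we used $K^5/n\le\ell$. By (S5), $\|u_\lambda\|$ and $\|u_\lambda(Z)\|_n$ differ by at most $n^{-c}\|u_\lambda\|_{[N]}$. Both claims now follow from (b). ∎

We shall also use $Q(u_\lambda)\le2P_\lambda(\eta)+2\langle\epsilon,A\epsilon\rangle_n$. Taking all $\lambda_\delta$ equal to $K^{-4}$, or all equal to $1$, gives
$$
E_n\le\ell n^{-2/5}\ \text{ in general},\qquad E_n\le\ell n^{-1/2}\ \text{ if }\eta\in\mathcal N. \tag{S7}
$$

### S2 An oracle inequality for perturbed responses

**Proposition 1.** *Fix $c_0>0$. With high probability, the following holds simultaneously for all $\xi\in\mathbb R^n$ and $D\ge0$ such that $\|\xi\|_n\le n^{-c_0}$ and*
$$
|\langle\xi,h(\tilde X)\rangle_n|\le\{n^{-c_0}(k/n)^{1/2}+D\}\|h\|_{[k]}
\qquad(h\in\mathcal H,\ 1\le k\le K). \tag{S8}
$$
*The fit $\tilde\eta$ to $\eta(\tilde X)+\xi+\epsilon$ at $\tilde X$, tuned by generalized cross-validation, satisfies*
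$$
\|\tilde\eta-\eta\|\le(1+n^{-c})E_n+\ell D+\rho,\qquad
\|\tilde\eta-\eta\|_{[N]}\lesssim E_n+\ell D+\rho .
$$

*Proof.* In this proof $A$, $Q$, $R$, $f_\lambda$, $u_\lambda$ and $r_\lambda$ refer to the design $\tilde X$.

*Step 1: comparison of the two designs.* Put $\hat u=\hat\eta_\lambda-\eta$. Subtracting the two normal equations gives
$$
Q(u_\lambda-\hat u,h)=\langle\epsilon,h(\tilde X)-h(X)\rangle_n
+\langle\hat u(X),h(X)\rangle_n-\langle\hat u(\tilde X),h(\tilde X)\rangle_n .
$$
By (S1), the functional $h\mapsto h(\tilde x_i)-h(x_i)$ has norm at most $\ell k^{3/2}/M$ relative to $\|\cdot\|_{[k]}$. Apply the Hanson–Wright inequality to the Gram matrix of these functionals, for dyadic $k$. With high probability the first term is at most $\ell(k/M)(k/n)^{1/2}\|h\|_{[k]}$, for all $h$ and all $1\le k\le K$.

By (S5) and Lemma 3(d), the other two terms together are at most $n^{-c}(\|\hat u\|+\rho)\|h\|_{[N]}$. Take $h=u_\lambda-\hat u$ and use Lemma 3(a). This gives
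$$
\|u_\lambda-\hat u\|\le n^{-c}(R^{1/2}+\|\hat u\|+\rho).
$$
Lemma 3(d) then yields, uniformly in $\lambda$,
$$
\|\hat\eta_\lambda-\eta\|=\{1+O(n^{-c})\}R(\lambda)^{1/2}+O(\rho). \tag{S9}
$$

*Step 2: expansion of the score.* Let $g_\lambda$ be the fit to $\xi$, and put $D_\lambda=n^{-c_0}R(\lambda)^{1/2}+D$. By (S8) and Lemma 3(a),
$$
\|g_\lambda\|_{[N]}^2\lesssim Q(g_\lambda)=\langle\xi,A\xi\rangle_n\lesssim D_\lambda^2 . \tag{S10}
$$
The mean squared residual of the perturbed data is
$$
\|r_\lambda+(I-A)\xi\|_n^2
=\|r_\lambda\|_n^2+\|\xi\|_n^2+2\langle\xi,r_\lambda\rangle_n
-2\langle\xi,Ar_\lambda\rangle_n-\langle\xi,(2A-A^2)\xi\rangle_n .
$$
By (S10) and Lemma 3(b), the last two terms are $O(\ell D_\lambda R^{1/2}+D_\lambda^2)$.

With high probability $\|\epsilon\|_n^2=\sigma^2+O(\ell n^{-1/2})$, so the mean squared residual is $\sigma^2+O(n^{-c}+R)$. The quantity $T=\operatorname{tr}A/n$ is at most $\min(\ell R,n^{-c})$. Division by $(1-T)^2$ therefore adds $2\sigma^2T+O(n^{-c}R)$. Lemma 3(b) gives
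$$
G(\lambda)=\|\epsilon\|_n^2+\|\xi\|_n^2+R+2\langle\xi,r_\lambda\rangle_n
+O\{n^{-c}R+\ell(D+n^{-1/2})R^{1/2}+D^2\}. \tag{S11}
$$

*Step 3: the cross term.* We need only the variation of $\langle\xi,r_\lambda\rangle_n$ with $\lambda$. For two values $\lambda$ and $\lambda'$, let $\bar k$ be the larger of $k(\lambda)$ and $k(\lambda')$, and let $\bar R$ be the larger of $R(\lambda)$ and $R(\lambda')$. By (S6) and Lemma 3(b),(c),
$$
\|f_\lambda-f_{\lambda'}\|_{[\bar k]}\le\ell\bar R^{1/2}.
$$
Since $r_\lambda-r_{\lambda'}=(f_{\lambda'}-f_\lambda)(\tilde X)$ and $\bar k/n\lesssim\bar R$, condition (S8) gives
$$
|\langle\xi,r_\lambda-r_{\lambda'}\rangle_n|\le n^{-c}\bar R+\ell D\bar R^{1/2}.
$$

Let $\tilde\lambda$ minimise $G$, and let $\lambda'$ minimise $R$. The last bound and (S11) imply
$$
R(\tilde\lambda)-R(\lambda')\le n^{-c}R(\tilde\lambda)+\ell(D+n^{-1/2})R(\tilde\lambda)^{1/2}+CD^2 .
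$$
Solving this inequality and using (S9) gives
$$
R(\tilde\lambda)^{1/2}\le(1+n^{-c})E_n+\ell D+\rho .
$$
Since $\tilde\eta-\eta=u_{\tilde\lambda}+g_{\tilde\lambda}$, Lemma 3(d) and (S10) complete the proof. ∎

### S3 Proof of Theorem 1

Apply Proposition 1 with $\xi=\eta(X)-\eta(\tilde X)$. By (S1), $\max_i|\xi_i|\lesssim1/M$. Hence (S8) holds with $D=C/M$. If $a>1/4$, take $b=1/4$. Otherwise every admissible $b$ has $N^{-2}\le1/M$. This proves (a).

For a marginal rule, define
$$
m_U(h)=E[\{\eta(x)-\eta(\tilde x)\}h(\tilde x)\mid U].
$$
Given $U$, the functionals $h\mapsto\xi_ih(\tilde x_i)$ are independent. Their norms relative to $\|\cdot\|_{[k]}$ are at most $\ell k^{1/2}/M$. Pinelis's inequality for dyadic $k$ gives, with high probability,
$$
|\langle\xi,h(\tilde X)\rangle_n-m_U(h)|\le\ell M^{-1}(k/n)^{1/2}\|h\|_{[k]} \tag{S12}
$$
for all $h$ and all $1\le k\le K$. It remains to bound $m_U$.

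Let $F_j(t)$ be the supremum of $|\partial_j^2\eta|$ over the other coordinates, with the $j$th coordinate fixed at $t$. The Sobolev embedding in those coordinates gives $\int F_j^2\lesssim\|\eta\|_W^2$. Let $F(x)$ be the sum over $j$ of the averages of $F_j$ on the grid interval containing $x_{\langle j\rangle}$. Then $\|F\|\lesssim1$.

*Stochastic rounding.* The function $x\mapsto E\{\eta(\tilde x)\mid x\}$ is the multilinear interpolant of $\eta$. Interpolating one coordinate at a time shows that it differs from $\eta(x)$ by at most $M^{-2}F(x)$. Write $h(\tilde x)=h(x)+\{h(\tilde x)-h(x)\}$ and use (S2). This gives
$$
|m_U(h)|\lesssim M^{-2}\|h\|+M^{-1}[E\{h(\tilde x)-h(x)\}^2]^{1/2}\lesssim kM^{-2}\|h\|_{[k]} . \tag{S13}
$$
Now $kM^{-2}\le(nK)^{1/2}M^{-2}(k/n)^{1/2}$. For $a>3/10$, condition (S8) therefore holds with $D=0$. Taking $b=1/4$ proves (c).

*Random-cut binning.* For fixed $x$, the law of $\tilde x$ is the same as under stochastic rounding. Hence $Em_U$ satisfies (S13).

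Changing one of the $dM$ cuts alters $\tilde x$ only on a slab of probability $O(1/M)$. It therefore changes $m_U$ by at most $\ell k^{1/2}M^{-2}$ in the dual norm. Pinelis's inequality for the Doob martingale of the cuts gives, with high probability,
$$
|m_U(h)-Em_U(h)|\le\ell(k/M^3)^{1/2}\|h\|_{[k]} .
$$
For $a>1/3$, condition (S8) again holds with $D=0$. This proves (b).

*Ordinary rounding.* Let $\mathcal C$ be a grid cell with centre $z$. The midpoint rule, applied one coordinate at a time, shows that the average of $\eta-\eta(z)$ over $\mathcal C$ is at most $M^{-2}F(z)$ in absolute value. Also $|p-p(z)|\lesssim M^{-\alpha}$ on $\mathcal C$. Hence
$$
\Big|\int_{\mathcal C}\{\eta-\eta(z)\}p\Big|\lesssim M^{-d}\{M^{-2}F(z)+M^{-1-\alpha}\}.
$$
By (S2), $Eh(\tilde x)^2\lesssim\|h\|_{[k]}^2$. Summing over the cells with the Cauchy–Schwarz inequality gives
$$
|m_U(h)|\lesssim M^{-1-\alpha}\|h\|_{[k]} . \tag{S14}
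$$
Thus (S8) holds with $D=CM^{-1-\alpha}$, which proves (d). ∎

### S4 Proof of Theorem 2

For a generic observation, write $t=x_{\langle1\rangle}$, $\tilde t=\tilde x_{\langle1\rangle}$ and $e=t-\tilde t$. Put $u=\tilde\eta_\lambda-\eta$ and $\xi=\eta(X)-\eta(\tilde X)$. The statements about $E_n$ follow from (S7).

#### Parts (a) and (d)

Take $\eta(x)=t$, which lies in $\mathcal N$. Then $u$ is the sum of the fit $g_\lambda$ to $\xi$ and the fit $g'_\lambda$ to $\epsilon$. Let $h$ be $1$ or $k_1(x_{\langle2\rangle})$.

Since $h$ is unpenalized, $\langle g_\lambda(\tilde X),h(\tilde X)\rangle_n=\langle\xi,h(\tilde X)\rangle_n$. By Lemma 3(a), $V(g'_\lambda,h)$ is a linear form in $\epsilon$ with variance $O(1/n)$. The grid argument of Lemma 3 bounds it by $\ell n^{-1/2}$, uniformly in $\lambda$. Hence (S5) and Hoeffding's inequality give, with high probability and for all $\lambda$,
$$
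V(u,h)=E\{e\,h(\tilde x)\}+O(n^{-c}\|g_\lambda\|_{[N]}+\ell n^{-1/2}). \tag{S15}
$$

In (a), $e$ is a fixed function of $t$. The points within $1/(8M)$ of a level have total length at most $1/2$, so $\int|e|\gtrsim1/M$. Put
$$
s=\tfrac12\Big(\operatorname{sgn}e-\int\operatorname{sgn}e\Big),\qquad p(x)=1+s(t)k_1(x_{\langle2\rangle}).
$$
For the two choices of $h$, the expectation in (S15) equals $\int e$ and $\frac1{12}\int es+O(M^{-2})$. Since $2\int es\ge\int|e|-|\int e|$, one of these is at least $c/M$ in absolute value. Also $\|g_\lambda\|_{[N]}\lesssim\|\xi\|_n\lesssim1/M$. Since $|V(u,h)|\le\|u\|$, part (a) follows.

In (d), take $p(x)=1+M^{-\alpha}\sin(2\pi Mt)k_1(x_{\langle2\rangle})$ and $h=k_1(x_{\langle2\rangle})$. Here $\int e=0$, and direct integration gives
$$
E\{e\,h(\tilde x)\}=-\frac{1+o(1)}{24\pi}\,M^{-1-\alpha}.
$$
By (S12), (S14) and Lemma 3(a), $\|g_\lambda\|_{[N]}\lesssim M^{-1-\alpha}+n^{-1/2}$. Part (d) follows from (S15).

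#### A reduction for parts (b) and (c)

Take $b=1/4$. Let $\kappa=\lceil M^{3/5}\rceil$ in (b) and $\kappa=\lceil M^{2/3}\rceil$ in (c), so that $\kappa^{-2}\asymp M^{-\gamma}$.

Let $\beta$ be the indicator of $[1/4,3/4]$ convolved with a smooth probability density on $[-1/8,1/8]$. Put
$$
\chi_1(t)=\beta(t)\cos(4\pi t),\qquad \chi_2(t)=\beta(t)\sin(4\pi t).
$$
Both functions are smooth, are supported inside $(0,1)$, and have mean zero.

Let $g=1$. If the model contains a two-way interaction, say between the first two covariates, we may take $g=\chi_1$ instead. For $\phi\in\{\chi_1,\chi_2\}$ and $\nu=0,\dots,\kappa-1$, put
$$
\phi_\nu(t)=\phi(\kappa t-\nu),\qquad \Phi_\nu(x)=\phi_\nu(t)g(x_{\langle2\rangle}).
$$
The $\Phi_\nu$ have disjoint supports and lie in a single space $\mathcal H_\delta$. They satisfy $P_\delta(\Phi_\nu)=c_2\kappa^3$ for a constant $c_2>0$.

For a sign $\varsigma$, and a function $s$ with $|s|\le1$ and $\int s=0$, take
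$$
p(x)=1+\tfrac12s(t)g(x_{\langle2\rangle}),\qquad
\eta(x)=\varsigma t-\kappa^{-2}\sum_\nu\Phi_\nu(x).
$$
Then $\|\eta\|_W\lesssim1$, and the marginals of $p$ are uniform when $g=\chi_1$. The linear part of $\eta$ creates the rounding bias. The oscillating part prevents this bias from being smoothed away.

Let $E_0$ denote expectation given $U$ when $t$ is uniform. Define
$$
\mu_\nu=E\{e\,\phi_\nu(\tilde t)g(x_{\langle2\rangle})\mid U\}
=\Big(\int g\Big)E_0\{e\phi_\nu(\tilde t)\}+\frac12\Big(\int g^2\Big)E_0\{e\,s(t)\phi_\nu(\tilde t)\}. \tag{S16}
$$

**Lemma 4.** *Fix $c_3>0$, and suppose that $U$ satisfies*
$$
\varsigma\sum_\nu\mu_\nu\ge0,\qquad \sum_\nu|\mu_\nu|\ge c_3\kappa^{-2}. \tag{S17}
$$
*Then $\min_{\lambda\in\Lambda}\|u\|\gtrsim\kappa^{-2}$ with high conditional probability.*

*Proof.* The residual of $\tilde\eta_\lambda$ is $\xi+\epsilon-u(\tilde X)$. By (S5), (S6) and Lemma 3(b),(c),
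$$
\|u(\tilde X)\|_n\lesssim\|u\|+N^{-2}\big[1+K^2\{\|u(\tilde X)\|_n+M^{-1}+\ell(K/n)^{1/2}\}\big].
$$
Therefore, in the stated ranges of $a$,
$$
\|u(\tilde X)\|_n\lesssim\|u\|+\ell n^{-1/2}+\ell n^{-1/10}M^{-1}=\|u\|+o(\kappa^{-2}).
$$

Let $h=\sum\tau_\nu\Phi_\nu$, with signs $\tau_\nu$ determined by $U$. We have $\xi_i=\varsigma e_i+O\{1/(\kappa M)\}$, where $e_i$ is the value of $e$ for observation $i$. Replacing $g(\tilde x_{\langle2\rangle})$ by $g(x_{\langle2\rangle})$ changes $e\,h(\tilde x)$ by $O(M^{-2})$. Hence, with high probability,
$$
\langle\xi+\epsilon,h(\tilde X)\rangle_n=\varsigma\sum\tau_\nu\mu_\nu+o(\kappa^{-2}).
$$
Integration by parts gives $|P_\delta(u,h)|\lesssim\kappa^4\|u\|$. The normal equation for $h$ now reads
$$
\varsigma\sum\tau_\nu\mu_\nu=\lambda_\delta\Big\{-c_2\kappa\sum\tau_\nu+O(\kappa^4\|u\|)\Big\}+O(\|u\|)+o(\kappa^{-2}),
$$
uniformly in $\lambda$.

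Suppose that $\|u\|\le\theta\kappa^{-2}$ for a small constant $\theta$. First take every $\tau_\nu=1$. The left side is nonnegative, and the expression in braces is at most $-c_2\kappa^2/2$. Thus
$$
\lambda_\delta\kappa^2\lesssim\{\theta+o(1)\}\kappa^{-2}.
$$
Next choose $\tau_\nu$ so that $\varsigma\tau_\nu\mu_\nu=|\mu_\nu|$. The expression in braces is $O(\kappa^2)$, so $\sum|\mu_\nu|\lesssim\{\theta+o(1)\}\kappa^{-2}$. For small $\theta$ this contradicts (S17). ∎

It remains to choose nonrandom $s$, $\phi$ and $\varsigma$ for which (S17) has probability at least $1/8$.

#### Part (b)

Take $\phi=\chi_1$, and divide $[0,1]$ into $8M$ equal intervals. Let $\psi_l$ equal $-1$ on the left half of the $l$th interval, $1$ on its right half, and $0$ elsewhere. Put $s=\sum\zeta_l\psi_l$, where the $\zeta_l$ are independent uniform signs.

Fix $U$, and put
$$
a_{\nu l}=\int e\,\psi_l\,\phi_\nu(\tilde t)\,dt,\qquad v_\nu^2=\sum_la_{\nu l}^2 .
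$$
We have $\sum_\nu|a_{\nu l}|\lesssim M^{-2}$. For each $\nu$, at most $O(M/\kappa)$ of the $a_{\nu l}$ are nonzero. Hence $v_\nu^2\lesssim1/(\kappa M^3)$.

A monotone rule has at most $M$ jumps. The intervals with a jump in their interior therefore have total length at most $1/8$. The set where $|\sum\phi_\nu|\ge1/2$ has measure at least $1/6$. So at least $M/3$ intervals meet this set and contain no jump.

On each such interval, $\tilde t$ is constant and $\int e\psi_l=(8M)^{-2}/4$. Moreover $|\phi_\nu(\tilde t)|\ge1/2-O(\kappa/M)$ for some $\nu$. It follows that $\sum v_\nu^2\gtrsim M^{-3}$, and so
$$
\sum_\nu v_\nu\ge\frac{\sum_\nu v_\nu^2}{\max_\nu v_\nu}\gtrsim(\kappa/M^3)^{1/2}\asymp\kappa^{-2}.
$$

By (S16), symmetry and Khintchine's inequality, $E_\zeta|\mu_\nu|\gtrsim v_\nu$. Changing one sign changes $\sum|\mu_\nu|$ by $O(M^{-2})$. The variance of this sum is therefore $O(M^{-3})=o(\kappa^{-4})$.

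Thus the second condition in (S17) holds with probability $1-o(1)$ over the signs, uniformly in $U$. By Fubini's theorem, there is a fixed choice of signs for which it holds with probability $1-o(1)$ over $U$. For one of the two values of $\varsigma$, both conditions then hold with probability at least $1/2-o(1)$.

#### Part (c)

Put $s_j(t)=\sum_\nu\chi_j(\kappa t-\nu)$ for $j=1,2$, and $\bar\beta(t)=\sum_\nu\beta(\kappa t-\nu)$. Then
$$
s_1s_2'-s_2s_1'=4\pi\kappa\bar\beta^2 .
$$
Expand $s_j(\tilde t)$ about $t$. The terms involving the conditional mean of $e$ cancel, and
$$
E_0\{e\,s_1(t)s_2(\tilde t)\}-E_0\{e\,s_2(t)s_1(\tilde t)\}
=-4\pi\kappa E_0\{e^2\bar\beta(t)^2\}+O(\kappa^2M^{-3}).
$$

We have $\bar\beta=1$ on a set of measure at least $1/4$. The points within $1/(32M)$ of a level have measure at most $1/8$. Hence $E_0(e^2\bar\beta^2)\gtrsim M^{-2}$. One of the two expectations on the left is therefore at least $c\kappa M^{-2}\asymp\kappa^{-2}$ in absolute value.

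By (S16), for every $U$ the second condition in (S17) holds for at least one of the four choices
$$
(s,\phi)=(\pm s_1,\chi_2),\quad(\pm s_2,\chi_1).
$$
The first condition then holds for one value of $\varsigma$. So one of these eight fixed configurations satisfies (S17) with probability at least $1/8$. Lemma 4 completes the proof of Theorem 2. ∎

### S5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $u^{(j)}=\tilde\eta^{(j)}-\eta$. The responses at step $j$ are $\eta(\tilde X)+\xi^{(j)}+\epsilon$, where
$$
\xi^{(0)}=\eta(X)-\eta(\tilde X),\qquad \xi^{(j+1)}=u^{(j)}(\tilde X)-u^{(j)}(X).
$$
Condition (S8) holds with $D_j=C\|\xi^{(j)}\|_n$, and $D_0\lesssim1/M$. Proposition 1 is simultaneous in $\xi$, so it applies although $\xi^{(j)}$ depends on the errors.

Its second inequality and (S4) give, for a fixed $c_1>0$,
$$
D_{j+1}\le n^{-c_1}(E_n+D_j+N^{-2}).
$$
By (S7), this also preserves the requirement $\|\xi^{(j)}\|_n\le n^{-c_0}$, with $c_0=1/10$. Iterating gives
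$$
D_J\le2n^{-c_1}(E_n+N^{-2})+n^{-c_1J}.
$$
Take $J\ge1/c_1$ and apply the first inequality of Proposition 1. ∎

*Proof of Corollary 1.* In each listed case, Theorem 1 or Theorem 3 gives $\ell r_n=o(n^{-4/9})$, on choosing $b>2/9$. It therefore suffices to prove that $E_n\gtrsim n^{-4/9}$ with high probability.

Apply Lemma 3 to the original design with $N=n^{1/4}$; its statements for $Z=X$ do not involve $M$. Let $\lambda$ attain (2.1), and put $\bar E=E_n+\ell n^{-1/2}$. Lemma 3(a),(d) give $k(\lambda)\lesssim n\bar E^2$.

Since $\eta\notin\mathcal N$, some penalized basis function $e_\nu\in\mathcal H_\delta$ from Lemma 1 has a nonzero coefficient $c_\nu(\eta)$. Integration by parts shows that $c_\nu$ is continuous in the supremum norm. By (S1), (S7) and Lemma 3(d), $\|\hat\eta_\lambda-\eta\|_\infty\le\ell n^{1/8-2/5}$. Hence $c_\nu(\hat\eta_\lambda)$ is bounded away from zero.

The normal equation
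$$
\lambda_\delta c_\nu(\hat\eta_\lambda)=\langle\epsilon-(\hat\eta_\lambda-\eta)(X),e_\nu(X)\rangle_n
$$
now gives $k(\lambda)^{-4}\le\lambda_\delta\lesssim\bar E$. Combining the two bounds yields $\bar E^9\gtrsim n^{-4}$. Since $\ell n^{-1/2}=o(n^{-4/9})$, we conclude that $E_n\gtrsim n^{-4/9}$. ∎
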